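# A Gradient Projection Algorithm with a Randomly Tested Stepsize for Nonnegative Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stepsize rule for gradient projection that uses no function values, rejects no step, and needs asymptotically one gradient per iteration. Suppose that the gradient is uniformly continuous, or that it is merely continuous and the iterates are bounded. Then, almost surely, every accumulation point is $\alpha$-stationary and the projected gradient tends to zero. No convexity and no Lipschitz or Hölder condition is needed. We also obtain a complexity bound for every modulus of continuity. The rule is randomized, and this is necessary: when the sparsity level is at least four, no deterministic rule with bounded stepsizes that samples finitely many gradients along each search path has the same guarantee.

## 1. Introduction

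We study the nonnegative sparsity-constrained problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega:=S\cap R^n_+,\tag{1}$$

where $f:R^n\to R$ is continuously differentiable and bounded below on $\Omega$, $S=\{x:\|x\|_0\le s\}$, and $1\le s<n$. Nonnegative compressed sensing and sparse regression have this form. Their gradients need not be locally Lipschitz, as the loss $\|Ax-c\|_p^p$ with $1<p<2$ shows.

Beck and Eldar [1] analyzed iterative hard thresholding for Lipschitz gradients, and Pan, Zhou, Xiu, and Qi [2] treated (1) under restricted strong smoothness. Li, Sun, and Qu [3] proposed a stepsize $\alpha_k\le 1/(3L_k)$ that uses gradients only. Here $L_k$ is a supremum of difference quotients of $\nabla f$ over the points $x^k+\theta(P_\Omega(x^k-\alpha\nabla f(x^k))-x^k)$, $\alpha>0$. Their main theorem states that accumulation points are $\alpha$-stationary and that the projected gradient tends to zero if $f$ is restricted convex. Its proof uses the bound $L_k$ for all $\theta\in[0,1]$, and it uses stepsizes bounded away from zero. It thus rests on a Lipschitz condition along the run, and each $L_k$ involves infinitely many gradients.

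With a line search on function values, more is known. Kanzow and Mehlitz [4] obtained limiting stationarity for continuous gradients, Olikier and Waldspurger [5] obtained Bouligand stationarity on any closed set, and Kume and Yamada [6] obtained proximal stationarity for composite problems with locally Lipschitz gradients.

Without such a search, the known results require more of $f$. The gradient-only rules of [7, 8] assume convexity and a locally Lipschitz or Hölder gradient. The analysis of AdaGrad stepsizes in [9] assumes a Lipschitz gradient, and that of vanishing stepsizes in [10] assumes a Sard-type condition. Closest to our work, Yagishita and Ito [11], building on [12], treated fully nonconvex problems with one function value and one gradient per iteration. They proved limiting stationarity under a global quadratic descent inequality, and a rate for the smallest residual under its Hölder analogue. Kanzow, Krüger, and Lehmann [13] obtained proximal criticality for that stepsize, again under a global quadratic inequality.

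In this paper, we keep the gradient-only setting of [3] and replace the supremum by at most one random value of $\theta$. Theorem 1 gives both conclusions of the main theorem of [3] for an arbitrary unknown modulus of continuity and without convexity. It adds a complexity bound, and it covers all closed sets and all lower semicontinuous regularizers that are bounded below. To our knowledge, such conclusions were not available without a line search, even for rules that use function values. Theorem 2 gives convergence of the whole sequence under restricted convexity. Theorem 3 shows that neither the randomization nor our remaining assumption can be dropped. The price of the rule is that an iteration may compute several projections, which is inexpensive for (1).

Two ingredients are borrowed. The division into successful and unsuccessful iterations follows [11], and the use of a gradient at a random point of a segment to control a difference of function values follows [14]. Theorem 3 uses Whitney's function [15]. Related examples for gradient flows and for prescribed stepsizes appear in [16–18].

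Section 2 collects notations, definitions, and lemmas. Section 3 contains the algorithm and the three theorems, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

We work with the more general problem

$$\min F(x):=f(x)+\varphi(x).\tag{2}$$

Throughout, $f\in C^1(R^n)$, the function $\varphi:R^n\to R\cup\{+\infty\}$ is proper and lower semicontinuous, and both $\varphi$ and $F$ are bounded below. We write

$$\begin{aligned}
&I_1(x)=\{i:x_i\ne0\},\qquad I_0(x)=\{i:x_i=0\},\\
&R(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\\
&T_\alpha(x)=\operatorname{argmin}_y\Big\{\varphi(y)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\alpha}\|y-x\|^2\Big\}.
\end{aligned}$$

Problem (1) is the case in which $\varphi$ is the indicator function of $\Omega$. Then $T_\alpha(x)=P_\Omega(x-\alpha\nabla f(x))$, and $P_\Omega$ keeps $s$ largest entries of the positive part of its argument [2]. For a sequence $\{x^k\}$, we put $g^k=\nabla f(x^k)$ and $\Gamma_k=I_1(x^k)$.

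### 2.2. Definitions

**Definition 1** (see [2]). A point $x\in\Omega$ is *$\alpha$-stationary* for (1) if $x\in P_\Omega(x-\alpha\nabla f(x))$ for some $\alpha>0$.

**Definition 2.** For $x\in\operatorname{dom}\varphi$, the Fréchet subdifferential $\hat\partial\varphi(x)$ is the closed set of all $v$ with $\varphi(z)\ge\varphi(x)+\langle v,z-x\rangle-o(\|z-x\|)$. We put
$$\chi(x)=\operatorname{dist}\big(-\nabla f(x),\hat\partial\varphi(x)\big)$$
and call $x$ *stationary* if $\chi(x)=0$.

**Definition 3.** The function $f$ is *restricted convex* if $R(x,y)\ge0$ for all $x,y\in\Omega$.

**Definition 4.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. In particular, $\omega(t)/t$ is nonincreasing.

### 2.3. Lemmas

The first two lemmas are standard.

**Lemma 1.** *For problem (1), let $x\in\Omega$ and $g=\nabla f(x)$. Then*

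$$\chi(x)^2=\begin{cases}\|g_{I_1(x)}\|^2,&\|x\|_0=s,\\ \|g_{I_1(x)}\|^2+\sum_{i\in I_0(x)}\min\{g_i,0\}^2,&\|x\|_0<s.\end{cases}$$

*Moreover, $x$ is stationary if and only if it is $\alpha$-stationary.*

*Proof.* If $\|x\|_0=s$, then near $x$ the set $\Omega$ coincides with $\operatorname{span}\{e_i:i\in I_1(x)\}$. Hence $\hat\partial\varphi(x)=\{v:v_{I_1(x)}=0\}$.

If $\|x\|_0<s$, then for small $t>0$ the set $\Omega\subset R_+^n$ contains $x\pm te_i$ for $i\in I_1(x)$ and $x+te_i$ for $i\in I_0(x)$. Hence $\hat\partial\varphi(x)=\{v:v_{I_1(x)}=0,\ v_{I_0(x)}\le0\}$.

This gives the formula. By the description of $P_\Omega$, its right side vanishes exactly when $x\in P_\Omega(x-\alpha g)$ for some $\alpha>0$. □

**Lemma 2.** *For $\alpha>0$, the map $T_\alpha$ has nonempty values and a closed graph. Let $y\in T_\alpha(x)$.*

(1) *If $0<\alpha'<\alpha$ and $y'\in T_{\alpha'}(x)$, then $\|y'-x\|\le\|y-x\|$.*

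(2) $F(y)\le F(x)-\|y-x\|^2/(2\alpha)+R(x,y)$.

(3) $\chi(y)\le\|y-x\|/\alpha+\|\nabla f(y)-\nabla f(x)\|$.

*Proof.* The function minimized in $T_\alpha(x)$ is proper, lower semicontinuous, and coercive, so it has a minimizer. The inequality expressing minimality passes to limits in $(x,y)$, so the graph is closed.

Adding the minimality inequalities for $y$ and $y'$ gives $(1/\alpha'-1/\alpha)(\|y'-x\|^2-\|y-x\|^2)\le0$, which proves part (1). Comparing $y$ with $x$ proves part (2). Minimality also gives $(x-y)/\alpha-\nabla f(x)\in\hat\partial\varphi(y)$, which proves part (3). □

**Lemma 3.** *Let $a_j=2^{-j}a_0$ with $a_0>0$. Suppose that $y_j\in T_{a_j}(x)$ for all large $j$ and that $\|y_j-x\|/a_j\to0$. Then $x$ is stationary.*

*Proof.* Let $m_j$ be the minimum value in the definition of $T_{a_j}(x)$, and put $\epsilon_j=\sup_{i\ge j}\|y_i-x\|/a_i$. Using $y_j$ as a competitor gives $m_{j+1}\le m_j+\|y_j-x\|^2/(2a_j)$. Since $y_j\to x$, lower semicontinuity gives $\liminf_j m_j\ge\varphi(x)$. Summing, we obtain, for every $z$ and all large $j$,

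$$\varphi(x)\le m_j+\epsilon_j^2a_j\le\varphi(z)+\langle\nabla f(x),z-x\rangle+\frac{\|z-x\|^2}{2a_j}+\epsilon_j^2a_j.$$

In particular, $\varphi(x)<\infty$. Fix $\eta>0$. For $z\ne x$ close to $x$, choose $j$ with $a_j\le\|z-x\|/\eta<2a_j$. If $z$ is close enough, then $\epsilon_j\le\eta$, and the last two terms add up to at most $2\eta\|z-x\|$. Hence $-\nabla f(x)\in\hat\partial\varphi(x)$. □

## 3. Main Results

The algorithm stores a threshold $\tau_j$ for each stepsize $a_j$. When a step with stepsize $a_j$ fails a test, the step is kept, but $a_j$ is afterwards used only for steps more than twice as long. The reason is that, for small stepsizes, a continuous gradient can fail the test only on short steps.

**Algorithm 1**

*Step 1.* Choose $x^0\in\operatorname{dom}\varphi$ and $a_0,b_0>0$. For $j\ge0$, put $a_j=2^{-j}a_0$, $b_j=b_0/(j+1)^2$, and $\tau_j=0$. Set $k=0$.

*Step 2.* For $j=0,1,\dots$, take $y_j\in T_{a_j}(x^k)$, and terminate the algorithm if $y_j=x^k$. Let $j_k$ be the first $j$ with
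$$\tau_j<\|y_j-x^k\|\le b_j.$$
Put $\alpha_k=a_{j_k}$, $x^{k+1}=y_{j_k}$, and $d_k=\|x^{k+1}-x^k\|$.

*Step 3.* With probability $p_k=\sqrt{d_k/b_{j_k}}$, draw $\theta_k$ uniformly from $[0,1]$. Otherwise, put $\theta_k=1$. With $z^k=x^k+\theta_k(x^{k+1}-x^k)$, compute
$$L_k=\max\{\|g^{k+1}-g^k\|,\ \|\nabla f(z^k)-g^k\|\}/d_k.$$

*Step 4.* If $\alpha_kL_k>1/4$, call $k$ *bad* and set $\tau_{j_k}=2d_k$. In either case, increase $k$ by one and return to Step 2.

Ties are broken by a fixed Borel rule, and Step 3 uses fresh random numbers. If the algorithm terminates, then $x^k$ is stationary by Lemma 2. We therefore state the results for infinite runs. In probabilistic arguments, terms after termination are taken to be zero.

Step 2 evaluates neither $f$ nor $\nabla f$. For (1), it costs $O(n+s(j_k+1))$ operations. Indeed, for every stepsize, a projection can be found within the same set of at most $2s$ coordinates: $\Gamma_k$ together with $s$ indices outside $\Gamma_k$ having the smallest $g_i^k$ (all of them, if there are fewer).

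We use one assumption on a run.

**(H)** There is a modulus $\omega$ such that, for all $k$, $\alpha\in(0,a_0]$, $y\in T_\alpha(x^k)$, and $\theta\in[0,1]$,
$$\|\nabla f(x^k+\theta(y-x^k))-g^k\|\le\omega(\|y-x^k\|).$$

The modulus may depend on the run, and the algorithm does not know it. The condition used in [3] gives (H) with $\omega(t)=Lt$.

**Lemma 4.** *Assumption (H) holds if $\nabla f$ is uniformly continuous on the convex hull of $\operatorname{dom}\varphi$. It also holds if $\{x^k\}$ is bounded.*

*Proof.* On a convex set, the least modulus of continuity $\omega_0$ of a uniformly continuous map is subadditive. Thus $\omega(t)=\inf_{\delta>0}(1+t/\delta)\omega_0(\delta)$ is a modulus with $\omega\ge\omega_0$. This proves the first claim.

For $y\in T_\alpha(x^k)$, comparison with $x^0$ gives
$$\|y-x^k+\alpha g^k\|^2\le\|x^0-x^k+\alpha g^k\|^2+2\alpha(\varphi(x^0)-\inf\varphi).$$
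If $\{x^k\}$ is bounded, all points in (H) therefore lie in one closed ball, on which $\nabla f$ is uniformly continuous. □

Let $\mu_k$ be the Lebesgue measure of
$$\{\theta\in[0,1]:\|\nabla f(x^k+\theta(x^{k+1}-x^k))-g^k\|>d_k/(4\alpha_k)\},$$
and put $X=\sum_k\mu_kd_k$. This is the length of the part of the path on which the test would fail. The next lemma does not need (H).

**Lemma 5.** *Step 2 is always finite, and*

$$\sum_{k\text{ bad}}d_k\le4b_0,\qquad\sum_{k\text{ bad}}\sqrt{d_kb_{j_k}}\le6b_0.\tag{3}$$

*Moreover, $\mathbb E\exp(X/(2b_0))\le e^6$.*

*Proof.* Put $D_j=\|y_j-x^k\|$. By minimality and Lemma 2(1),
$$D_j^2/(2a_j)\le\varphi(x^k)-\inf\varphi+\|g^k\|D_0.$$
Thus $D_j=O(\sqrt{a_j})$, and $D_j\le b_j$ for large $j$. Only finitely many thresholds are nonzero, so Step 2 is finite.

Fix $j$. The lengths of successive bad steps with $j_k=j$ more than double and never exceed $b_j$. They contribute at most $2b_j$ to the first sum in (3) and at most $b_j/(1-2^{-1/2})$ to the second. Since $\sum_jb_j=\pi^2b_0/6$, we obtain (3).

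Let $\mathcal G_k$ be the $\sigma$-field generated by the random choices before iteration $k$. Then $x^{k+1}$, $j_k$, $p_k$, and $\mu_k$ are $\mathcal G_k$-measurable. Put $Y_k=\sqrt{d_kb_{j_k}}/b_0$ if $k$ is bad, and $Y_k=0$ otherwise. Then $0\le Y_k\le1$ and $\sum_kY_k\le6$. Given $\mathcal G_k$, iteration $k$ is bad with probability at least $p_k\mu_k$, so
$$\mathbb E[Y_k\mid\mathcal G_k]\ge\mu_kd_k/b_0.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E[e^{-Y_k}\mid\mathcal G_k]\le\exp(-\mu_kd_k/(2b_0))$. By induction on $N$,
$$\mathbb E\exp\sum_{k<N}\Big(\frac{\mu_kd_k}{2b_0}-Y_k\Big)\le1.$$
The last claim follows from $\sum_kY_k\le6$ and monotone convergence. □

Define
$$E_k=\max\Big\{0,\ R(x^k,x^{k+1})-\frac{d_k^2}{4\alpha_k}\Big\},\qquad\Delta=F(x^0)-\inf F+\sum_kE_k.$$
Under (H), put $\rho_j=\sup\{r\ge0:r\le4\omega(a_jr)\}\in[0,\infty]$.

**Lemma 6.** *Consider a run that satisfies (H) and $\Delta<\infty$.*

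(1) *$\sum_kd_k^2/\alpha_k\le4\Delta$, and hence $d_k\to0$.*

(2) *Every bad $k$ satisfies $d_k<4\alpha_k\omega(d_k)$. At all times, $\tau_j\le2a_j\rho_j$. Moreover, $\rho_j\to0$.*

(3) *Let $J\ge0$ be the least integer such that $\max\{a_j\rho_j,2\sqrt{a_j\Delta}\}\le b_j$ for all $j\ge J$. If $J\le j<j_k$, then the point $y_j$ computed in iteration $k$ satisfies $0<\|y_j-x^k\|\le\tau_j$.*

*Proof.* (1) Lemma 2(2) gives $F(x^{k+1})\le F(x^k)-d_k^2/(4\alpha_k)+E_k$. Summation proves the claim, since $\alpha_k\le a_0$. It also gives $F(x^k)-\inf F\le\Delta$.

(2) By (H), $L_kd_k\le\omega(d_k)$. A bad $k$ therefore satisfies $d_k<4\alpha_k\omega(d_k)$, so $d_k/\alpha_k\le\rho_{j_k}$. This bounds the thresholds.

If $\rho_j>\varepsilon>0$, then $r\le4\omega(a_jr)$ for some $r>\varepsilon$. Concavity gives $\varepsilon\le4\omega(a_j\varepsilon)$, which fails for large $j$. Thus $\rho_j\to0$, and $J$ is finite.

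(3) Put $D=\|y_j-x^k\|$. If $D>a_j\rho_j$, then $\omega(D)<D/(4a_j)$. Since $R(x^k,y_j)\le D\omega(D)$, Lemma 2(2) gives
$$\inf F\le F(x^k)-D^2/(4a_j),$$
so $D\le2\sqrt{a_j\Delta}$. In all cases, $D\le b_j$. As Step 2 passed over $j$, we must have $0<D\le\tau_j$. □

**Theorem 1.** *With probability one, an infinite run of Algorithm 1 that satisfies (H) has the following properties.*

(1) *Every accumulation point is stationary. For problem (1), it is $\alpha$-stationary.*

(2) *$\chi(x^k)\to0$. In particular, for problem (1), $\|\nabla_{\Gamma_k}f(x^k)\|\to0$.*

(3) *If $\varepsilon,\delta>0$ and $\omega(\delta)\le\varepsilon/32$, then*
$$\#\{k:\chi(x^{k+1})>\varepsilon\}\le\frac{4b_0}{\delta}+\frac{16\Delta}{a_J\varepsilon^2}+\frac{4\Delta}{\varepsilon\delta},\tag{4}$$
*where $\Delta\le F(x^0)-\inf F+\omega(b_0)X<\infty$.*

(4) *The first $N$ iterations use $N+O(N^{3/4})$ gradients.*

*Moreover, for $0<\eta<1$, we have $X\le b_0(12+2\ln(1/\eta))$ with probability at least $1-\eta$.*

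*Proof.* The bound on $X$ follows from Lemma 5 and Markov's inequality. In particular, $X<\infty$ almost surely. Split the integral
$$R(x^k,x^{k+1})=\int_0^1\langle\nabla f(x^k+\theta(x^{k+1}-x^k))-g^k,\ x^{k+1}-x^k\rangle\,d\theta$$
over the set defining $\mu_k$ and its complement. This gives $E_k\le\mu_kd_k\omega(b_0)$, and hence the bound on $\Delta$. The proofs of parts (1) and (2) and of inequality (4) use only (H) and $\Delta<\infty$.

(1) Let a subsequence converge to $x^*$, and fix $j\ge J$. For each $k$, there is $y_j^k\in T_{a_j}(x^k)$ with
$$\|y_j^k-x^k\|\le\max\{2a_j\rho_j,\ d_k\}.$$
Indeed, use Lemma 6 if $j<j_k$, take $x^{k+1}$ if $j=j_k$, and use Lemma 2(1) if $j>j_k$. Since $d_k\to0$ and $T_{a_j}$ has a closed graph, a further subsequence yields $y_j^*\in T_{a_j}(x^*)$ with $\|y_j^*-x^*\|\le2a_j\rho_j$. As $\rho_j\to0$, Lemmas 3 and 1 prove the claim.

(2) and (3). Suppose that $\chi(x^{k+1})>\varepsilon$. By Lemma 2(3),
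$$d_k/\alpha_k+\|g^{k+1}-g^k\|>\varepsilon.$$
We distinguish three cases.

*Case 1: $d_k/\alpha_k\le\varepsilon/2$.* Then $\|g^{k+1}-g^k\|>\varepsilon/2\ge d_k/\alpha_k$, so $k$ is bad. Also $\omega(d_k)>\varepsilon/2$, so $d_k>\delta$. By Lemma 5, this case occurs at most $4b_0/\delta$ times.

*Case 2: $d_k/\alpha_k>\varepsilon/2$ and $j_k\le J$.* Then $d_k^2/\alpha_k>a_J\varepsilon^2/4$. By Lemma 6(1), this case occurs at most $16\Delta/(a_J\varepsilon^2)$ times.

*Case 3: $d_k/\alpha_k>\varepsilon/2$ and $j_k>J$.* Put $j=j_k-1$. Lemmas 2(1) and 6(3) give $d_k\le\|y_j-x^k\|\le\tau_j$. Thus $\tau_j=2d_i$ for an earlier bad iteration $i$ with $\alpha_i=2\alpha_k$. By Lemma 6(2),
$$d_k\le2d_i<16\alpha_k\omega(d_i).$$
Hence $\omega(d_i)>\varepsilon/32$, so $d_i>\delta$. By concavity,
$$\frac1{8\alpha_k}<\frac{\omega(d_i)}{d_i}\le\frac{\omega(\delta)}{\delta}\le\frac{\varepsilon}{32\delta}.$$
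Therefore $\alpha_k>4\delta/\varepsilon$ and $d_k^2/\alpha_k>\varepsilon\delta$. This case occurs at most $4\Delta/(\varepsilon\delta)$ times.

This proves (4). Every $\varepsilon>0$ admits a suitable $\delta$, so $\chi(x^k)\to0$. Lemma 1 gives the statement for problem (1).

(4) We have $p_k^4\le(\sup_ja_j/b_j^2)\,d_k^2/\alpha_k$, which is summable. By Hölder's inequality, $\sum_{k<N}p_k=O(N^{3/4})$. The number of draws in the first $N$ iterations, minus this sum, is a martingale with increments bounded by one. By Azuma's inequality and the Borel–Cantelli lemma, it is $O(N^{3/4})$ almost surely. Each iteration needs one new gradient, and each draw needs one more. □

**Remark 1.** The integer $J$ depends only on $a_0$, $b_0$, $\omega$, and $\Delta$. For $\omega(t)=Lt^\nu$ with $0<\nu\le1$, the bound (4) is $O(\varepsilon^{-(1+\nu)/\nu})$. This order is obtained in [11], using function values, for the first iterate with a small residual. Here it bounds the number of all iterates that are not $\varepsilon$-stationary. For $\nu=1$, the order $\varepsilon^{-2}$ is optimal among dimension-free bounds, already when $\varphi=0$ [19].

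**Remark 2.** Function values can replace the randomization. Take $\theta_k=1$, and call $k$ bad also when $E_k>0$. Since $R(x^k,x^{k+1})\le d_k\omega(d_k)$, Lemma 6(2) remains valid, and (3) gives $\sum_kE_k\le4b_0\omega(b_0)$. Parts (1) and (2) of Theorem 1 and inequality (4) then hold for every run satisfying (H).

Under restricted convexity, neither device is needed.

**Theorem 2.** *In problem (1), let $f$ be restricted convex, and let $\{x\in\Omega:f(x)\le f(0)\}$ be bounded. Choose the numbers $\theta_k\in[0,1]$ arbitrarily, for example $\theta_k=1$. Then every infinite run converges to an $\alpha$-stationary point $x^*$, and $\chi(x^k)\to0$. The point $x^*$ is a local minimizer, and it is a global minimizer if $\|x^*\|_0<s$.*

*Proof.* The bounds (3) do not depend on the choice of $\theta_k$. Suppose that $k$ is not bad. Restricted convexity gives
$$R(x^k,x^{k+1})\le\langle g^{k+1}-g^k,x^{k+1}-x^k\rangle\le d_k^2/(4\alpha_k),$$
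so $E_k=0$. If $[x^{k+1},z]\subset\Omega$, then $x^{k+1}$ is also the projection of $x^k-\alpha_kg^k$ onto this segment. Therefore

$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-d_k^2+2\alpha_k\langle g^k,z-x^{k+1}\rangle\\&\le\|x^k-z\|^2+2\alpha_k\big(f(z)-f(x^{k+1})\big).\end{aligned}\tag{5}$$

The second line uses $\langle g^k,z-x^{k+1}\rangle\le f(z)-f(x^{k+1})+R(x^k,x^{k+1})$.

Let $r_0$ bound the norm on the given level set. By (5) with $z=0$, the quantity $\max\{\|x^k\|,r_0\}$ can increase only at bad iterations, and then by at most $d_k$. By (3), the run is bounded. Thus (H) holds, and $\sum_kE_k\le4b_0\omega(b_0)$. The proof of Theorem 1 now gives $\chi(x^k)\to0$ and an $\alpha$-stationary accumulation point $x^*$.

Every $y\in\Omega$ near $x^*$ satisfies $I_1(y)\supset I_1(x^*)$, so $[y,x^*]\subset\Omega$. By Lemma 1, $\langle\nabla f(x^*),y-x^*\rangle\ge0$ for these $y$, and for all $y\in\Omega$ if $\|x^*\|_0<s$. Restricted convexity gives both minimality statements.

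By (5) with $z=x^*$, a step that is not bad and ends near $x^*$ does not increase the distance to $x^*$. Given a small $r>0$, choose $k_0$ such that $\|x^{k_0}-x^*\|<r$, $d_k<r$ for $k\ge k_0$, and the bad steps from $k_0$ on have total length less than $r$. Induction gives $\|x^k-x^*\|<2r$ for all $k\ge k_0$. Hence $x^k\to x^*$. □

We finally turn to the limits of gradient-only rules. Fix $a>0$. A *finite rule* for (1) generates
$$x^{k+1}\in P_\Omega(x^k-\alpha_kg^k),\qquad0<\alpha_k\le a,$$
and may terminate only at a stationary point. In iteration $k$, it queries $\nabla f$ at $x^k$ and at finitely many points $x^k+\theta(y-x^k)$ with $y\in T_\alpha(x^k)$, $\alpha\in(0,a]$, and $\theta\in[0,1]$. It has no other access to $f$. Its choices may depend arbitrarily on all earlier answers. Algorithm 1 is a randomized finite rule.

**Theorem 3.**

(1) *Let $s\ge4$. For every deterministic finite rule, there are a bounded $C^1$ function $f$ with uniformly continuous gradient and a starting point such that the iterates are bounded and have an accumulation point that is not $\alpha$-stationary. Moreover, $\|\nabla_{\Gamma_k}f(x^k)\|\not\to0$.*

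(2) *For every finite rule, randomized or not, there are a $C^\infty$ function $f$ with bounded level sets on $\Omega$ and a starting point such that, with positive probability, $\|\nabla_{\Gamma_k}f(x^k)\|=1$ for all $k$.*

*Proof.* (1) Let $\mathcal F$ be the class of compactly supported $C^1$ functions on $R^4$, regarded as functions of the first four coordinates of $R^n$. All runs below stay in a bounded region of $R^4$ that is fixed in advance. We translate this region into the open positive orthant and keep the other coordinates zero. Then the projection acts as the identity, stationarity means $\nabla f=0$, and the queries of iteration $k$ lie on $x^k-[0,a]g^k$. We call the fourth coordinate the *height*.

It suffices to find $f\in\mathcal F$ whose run stays in this region and accumulates at a point where $\nabla f\ne0$. Suppose that there is none.

Fix a smooth function $\zeta$ that is supported in the open unit ball and equals one near the origin. The *bump*
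$$x\mapsto\zeta((x-z)/r)\,\langle g,x-z\rangle\tag{6}$$
has gradient $g$ at $z$. Its gradient is everywhere bounded by a constant times $\|g\|$, independently of $r$.

*A closed loop.* Whitney [15] constructed $W\in C^1(R^2)$ and an arc $\gamma$ such that $\nabla W=0$ on $\gamma$ but $W$ is not constant on $\gamma$. Normalize so that $W(u_0)=0$ and $W(u_1)=1$ for two points of $\gamma$. On $R^2\times R\times R$, define
$$G(u,t,h)=W(u)\int_t^1\frac{r(1-r)}{4a}\,dr.$$
Its gradient vanishes on the compact connected set
$$K=\big((\gamma\times\{0,1\})\cup(\{u_0\}\times[0,1])\big)\times\{0\}.$$
This set contains $A=(u_1,0,0)$ and $B=(u_1,1,0)$, and
$$\nabla G(A+t(B-A))=-\frac{t(1-t)}{4a}(B-A),\qquad0\le t\le1.\tag{7}$$

Choose a polygonal line $c_0,c_1,\dots$, with edges $c_{i+1}-c_i=\ell_iw_i$, $\|w_i\|=1$, and $0<\ell_i\le2$, having these properties:

- The heights of the $c_i$ decrease strictly to zero, and $\langle w_i,w_{i+1}\rangle>0$.
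- Along an infinite family of *long* edges, $c_i\to A$ and $c_{i+1}\to B$.
- The lengths of the other edges, and their distances to $K$, tend to zero.

To obtain it, alternate the segment from $A$ to $B$ with finer and finer finite chains in $K$ from $B$ to $A$. Give the vertices small heights that decrease strictly to zero. No two consecutive edges are then opposite. Cutting each corner symmetrically by a very short edge makes consecutive inner products positive.

*Steering the rule.* We answer the queries in phases $i=0,1,\dots$. Phase $i$ starts at an iterate $\xi_i$. Put $q_i=\xi_i+\ell_iw_i$. At the start of the phase, we require a continuous function $\sigma_i:[0,\ell_i)\to(0,\infty)$ such that:

(a) $a\sigma_i(t)\le(\ell_i-t)/2$ and $|\sigma_i(t)-t(\ell_i-t)/(4a)|\le2^{-i}$.

(b) All earlier queries are higher than $q_i$. Those of the form $\xi_i+tw_i$ with $0\le t<\ell_i$ were answered by $-\sigma_i(t)w_i$.

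Start with $x^0=\xi_0=c_0$ and $\sigma_0(t)=\max\{t,t_0\}(\ell_0-t)/(4a)$ for a small $t_0>0$.

To describe phase $i$, take $q_i$ as the origin. Put
$$w=w_i,\qquad w'=w_{i+1},\qquad\lambda=2/\langle w,w'\rangle,\qquad v=\lambda w'-w,$$
so that $\langle v,w\rangle=1$. Let $C=4+2\|v\|$, and let $D$ be the closed ball of radius $C\delta$ about the origin. Choose $\delta>0$ so small that $2\delta<\ell_i$, $C\delta\le2^{-i-1}$, and $D$ lies below all earlier queries. Further smallness conditions, depending only on $i$, $a$, and the polygonal line, appear below.

Take $\psi\in C^1(R)$ with $\psi=0$ on $(-\infty,-2\delta]$, $0\le\psi'\le1$, and $\psi'=1$ on $[-\delta,\infty)$. Put $m(t)=\sigma_i(\ell_i+t)$ on $[-\ell_i,-2\delta]$, and extend $m$ continuously by constants. Define
$$\Phi(z)=\langle w,z\rangle+\psi(\langle v,z\rangle),\qquad V(z)=-m(\Phi(z))\nabla\Phi(z).$$
The field $V$ is the gradient of a $C^1$ function. It never vanishes, because $\langle w,\nabla\Phi\rangle\ge1$. Answer all queries by $V$ until the first iterate with $\langle v,z\rangle\ge-\delta$. This iterate is $\xi_{i+1}$.

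We first locate the queries. On $I=\{tw:-\ell_i\le t\le-2\delta\}$, we have $V(tw)=-\sigma_i(\ell_i+t)w$. By (a), a step or query from $I$ either stays in $I$ or reaches a point $tw$ with $-2\delta<t<0$.

After the iterates leave $I$, all directions have the form $w+\beta v$ with $0\le\beta\le1$. These directions have positive inner products with each other, so $\Phi$ increases and $m(\Phi)=m(-2\delta)\le\delta/a$. They also have norm at most $1+\|v\|$ and inner product at least one with $v$. Hence the iterates travel at most $(1+\|v\|)\delta$ while $-2\delta<\langle v,z\rangle<-\delta$, and one more step or query adds at most the same amount. Thus all iterates and queries of the phase lie in $I\cup D$, and the answers outside $I$ have norm at most $C\delta/a$.

By (b), $V$ agrees with all earlier answers in $I\cup D$. Using a cutoff and finitely many bumps (6), we obtain a function in $\mathcal F$ that has gradient $V$ on $I\cup D$ and reproduces all earlier answers. If the phase never ended, the run on this function would accumulate at a point where $V\ne0$. So the phase ends after finitely many queries.

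Next we restore (a) and (b). On the segment $\xi_{i+1}+[0,\ell_{i+1}]w'$, we have $\langle v,z\rangle\ge-\delta$ and $V=-\lambda m(-2\delta)w'$. This segment misses $I$ and lies below all queries of earlier phases. Any query on it is therefore in $D$, within $2C\delta$ of $\xi_{i+1}$. Define
$$\sigma_{i+1}(t)=\begin{cases}\lambda m(-2\delta),&0\le t\le2C\delta,\\ t(\ell_{i+1}-t)/(4a),&3C\delta\le t<\ell_{i+1},\end{cases}$$
with affine interpolation in between. Since $\lambda m(-2\delta)\le\lambda\delta/a$, condition (a) holds for small $\delta$. Also, $q_{i+1}$ lies below $I\cup D$ for small $\delta$, which gives (b).

*One function for all phases.* We return to the original coordinates. Since $\|\xi_{i+1}-q_i\|\le2^{-i-1}$, the offsets $\xi_i-c_i$ converge to a vector $\bar\xi$. The whole construction stays within distance two of the polygonal line, which specifies the region mentioned at the start. Put
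$$\tilde G=G(\cdot-\bar\xi),\qquad\Lambda=(K\cup[A,B])+\bar\xi.$$

Enumerate the distinct queries as $z_1,z_2,\dots$. They accumulate only on $\Lambda$. None lies in $\Lambda$, because each is higher than some $q_i$, and the heights of the $q_i$ decrease to the height of $\Lambda$.

Let $\epsilon_l$ be the answer at $z_l$ minus $\nabla\tilde G(z_l)$. Then $\epsilon_l\to0$. On the long edges, this follows from (a) and (7). On the other edges and in the balls $D$, both terms tend to zero.

Choose pairwise disjoint balls about the $z_l$, of radii at most one, that miss $\Lambda$. On each, place the bump (6) with $g=\epsilon_l$. The sum of these bumps converges in $C^1$, since their supports are disjoint and $\epsilon_l\to0$. Add this sum to $\tilde G$ and cut off far away. We obtain $f\in\mathcal F$ that reproduces every answer and has $\nabla f=\nabla\tilde G$ on $\Lambda$.

The rule is deterministic, so its run on $f$ is the run just constructed. By (a), the iterates cross the long edges with steps of length at most $1/16+o(1)$. They therefore accumulate at $A+t(B-A)+\bar\xi$ for some $t\in[1/4,1/2]$. By (7), $\nabla f\ne0$ there. This contradiction proves part (1).

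(2) We use a staircase, in the spirit of [18]. Run the rule from $e_1$ on $f(x)=h(x_1)+\sum_{i\ge2}x_i^2$, first with the answers given by $h(t)=-t$. The iterates are $t_ke_1$ with $t_k$ increasing, and the queries of iteration $k$ lie in $[t_k,t_k+a]e_1$.

Suppose that $\mathbb P(\sup_kt_k\le T)>0$ for some $T$. Choose a smooth $h$ with $h'=-1$ on $[0,T+a]$ and $h(t)\to\infty$ as $t\to\infty$. On that event, the run is unchanged.

Otherwise, $t_k\to\infty$ almost surely, and each bounded interval contains only finitely many queries. By Fubini's theorem, each interval $(l,l+1)$, $l=1,2,\dots$, contains a point that is almost surely not queried. A small enough interval $U_l\subset(l,l+1)$ about this point is queried with probability at most $2^{-l-1}$. Choose a smooth $h$ such that $h'\ge-1$, $h'=-1$ outside $\bigcup_lU_l$, and $h(l+1)=h(l)+1$ for $l\ge1$. Then $h(t)\to\infty$, and the run is unchanged with probability at least $1/2$.

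In both cases, $f$ has bounded level sets on $\Omega$, and $\nabla f(x^k)=-e_1$ for all $k$ with positive probability. □

## 4. Conclusions

Both conclusions of the main theorem of [3] can be obtained without convexity and under an arbitrary modulus of continuity, using asymptotically one gradient per iteration and no function values. An occasional random test suffices for this. For $s\ge4$, no deterministic finite rule does. If no assumption such as (H) is made, even a randomized finite rule cannot ensure that the projected gradient tends to zero.
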